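\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\usepackage{xspace}
\usepackage{tcolorbox}
\usepackage[inline]{enumitem}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\npc}{\textsf{\textup{NP}}-complete\xspace}
\newcommand{\yes}{\textsf{\textup{Yes}}\xspace}
\newcommand{\no}{\textsf{\textup{No}}\xspace}
\newcommand{\GM}{\textup{\textsc{GM}}\xspace}
\newcommand{\TDM}{\textup{\textsc{3DM}}\xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[lemma]
\newtheorem{proposition}{Proposition}[section]

\title{Gerrymandering on paths: A short proof of NP-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
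In gerrymandering over graphs, a graph of voters has to be cut into $k$ connected districts so that a preferred candidate takes more districts than any rival. In 2021, Gupta et al.\ and Bentert et al.\ independently proved that the problem is \npc on paths when the number of candidates is part of the input. The second proof covers unit weights. We give a much shorter proof of this theorem, also for unit weights, by a direct reduction from \textsc{3-Dimensional Matching}. Each triple becomes six consecutive voters, and the number of districts is one more than the number of candidates. A single count then shows that in any solution there are no ties and every rival wins exactly one district, and the matching can be read off from the districts. Since the reduction has linear size, it also shows that, under the Exponential Time Hypothesis, no deterministic algorithm solves the problem on $n$-vertex paths in time $2^{o(k)}n^{\OO(1)}$.
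\end{abstract}

\section{Introduction}

When an election is held district by district, whoever draws the boundaries may be able to choose the winner without changing a single vote. Drawing them with this aim is called \emph{gerrymandering}, and it is natural to ask how hard a favorable map is to find. Cohen-Zemach et al.~\cite{CLR18} posed the question for voters who form a graph, with districts required to be connected. Ito et al.~\cite{IKKO21} examined it on particular classes of graphs. For paths they found a polynomial-time algorithm when the number of candidates is fixed, and they asked what happens when it is not.

We use the model of~\cite{IKKO21}. An instance $(G,\C,a,w,p,k)$ of \textsc{Gerrymandering} (\GM) has a graph $G$ whose vertices are the voters, and a set $\C$ of candidates. Voter $v$ approves one candidate $a(v)\in\C$ and has a positive integer weight $w(v)$. One candidate $p$ is distinguished, and we call the others \emph{rivals}. A \emph{district} is a non-empty connected set of voters. The \emph{score} of a candidate in a district is the total weight of the voters there who approve it. Every candidate of maximum score \emph{wins} the district, so a district may have several winners. The task is to decide whether there is a \emph{solution}, that is, a partition of $V(G)$ into exactly $k$ districts such that, for every rival $c$, the districts won by $p$ alone outnumber the districts won by $c$, alone or in a tie.

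\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black]
Gupta et al.~\cite{GJPRS21} and Bentert et al.~\cite{BKN23} answered the question of Ito et al.\ by proving that \GM is \npc on paths. Our contribution is a simpler proof of their theorem. It takes about a page, and the only outside fact it uses is that \textsc{3-Dimensional Matching} is \npc.
\end{tcolorbox}

\noindent{\bf Our results and methods.} We prove the following statement, in which the number of candidates is part of the input. It contains Theorem~1.1 of~\cite{GJPRS21} as well as the unit-weight form given in Theorem~1 of~\cite{BKN23}.

\begin{theorem}\label{thm:main}
\GM is \npc on paths, even if every voter has weight $1$.
\end{theorem}

We know of two earlier proofs. Gupta et al.\ reduce from \textsc{Rainbow Matching} on paths, using weights that grow with the size of the matching. Their analysis consists of six claims, one of which finds the winner of a long district by a nested case distinction. Bentert et al.\ reduce from \textsc{Clique} on regular graphs, with a gadget of quadratic length for each vertex. They bound the number of cut edges by five separate estimates and maximize the resulting quadratic function. This gives hardness for a union of paths, which a second construction joins into one path.

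Our reduction is the following line, in which each letter is a voter of weight $1$ who approves the candidate of that name:
\[
p\,p\quad s_1\,x_1\,y_1\,z_1\,t_1\,t_1\quad s_2\,x_2\,y_2\,z_2\,t_2\,t_2\quad\cdots\quad s_r\,x_r\,y_r\,z_r\,t_r\,t_r,
\qquad\quad k=|\C|+1 .
\]
Here $(x_i,y_i,z_i)$ runs over the triples of an instance of \textsc{3-Dimensional Matching}, and $s_i,t_i$ are new candidates. The gadget has constant length and there are no parameters to tune. The analysis is one count, followed by a look at districts with at most two voters.

The short path also yields a lower bound under the Exponential Time Hypothesis (ETH). We state it both for the definition above and for the variant of~\cite{GJPRS21} in which a \emph{tie-breaking rule} names one candidate of maximum score as the only winner of each district.

\begin{theorem}\label{thm:eth}
Assuming ETH, no deterministic algorithm solves \GM on $n$-vertex paths with unit weights in time $2^{o(n)}$ or in time $2^{o(k)}n^{\OO(1)}$. Under any tie-breaking rule, the same is true for paths with weights in $\{1,\ldots,5\}$.
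\end{theorem}

\noindent{\bf Organization of the paper.} Section~\ref{sec:prelim} fixes notation and records the facts we use about \textsc{3-Dimensional Matching}. Theorems~\ref{thm:main} and~\ref{thm:eth} are proved in Sections~\ref{sec:npc} and~\ref{sec:eth}, respectively. Section~\ref{sec:conclusion} lists some questions.

\medskip
\noindent{\it Related work.} Several of our ingredients have appeared before. Both~\cite{GJPRS21} and~\cite{BKN23} limit the wins of the rivals by limiting the number of voters of $p$. Fraser et al.~\cite{FLS23} give $p$ exactly two voters, as we do, when they prove \textsf{W}[2]-hardness on subdivided stars. Bentert et al.\ separate their gadgets by long runs of voters with private candidates, and they begin each vertex gadget with voters whose candidate gains a district whenever the gadget is cut. Our $s_i$ and $x_i$ play these two roles. Their reduction for trees also compares $k$ with $|\C|$ to force $p$ to win many districts. Using one candidate for each element of a covering problem is a common device; see, for instance,~\cite{Dey19,FLS23}. What we add is the choice $k=|\C|+1$, which forces \emph{every} candidate to reach its limit, and the six-voter gadget that this choice makes sufficient.

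On the positive side, Gupta et al.\ solve a generalization of \GM with $n$ voters and $m$ candidates, under a tie-breaking rule, in deterministic time $2.619^k(n+m)^{\OO(1)}$ on paths and $2^n(n+m)^{\OO(1)}$ on all graphs. We do not reprove these results. Theorem~\ref{thm:eth} shows that, under ETH, their exponents cannot be lowered to $o(k)$ or $o(n)$. Geometric models of gerrymandering are studied in~\cite{LLR17,EFPS20}.

\section{Preliminaries}\label{sec:prelim}

An instance of \textsc{3-Dimensional Matching} (\TDM) consists of pairwise disjoint sets $X,Y,Z$ of the same size $q\geq 1$ and a set $T\subseteq X\times Y\times Z$ of $r$ triples. The members of $X\cup Y\cup Z$ are called \emph{elements}. The question is whether $T$ contains a \emph{perfect matching}, that is, $q$ triples that together cover all $3q$ elements. Such triples necessarily cover each element exactly once. An element that lies in no triple makes the answer \no, so we assume that there is none. In particular, $q\leq r$.

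\begin{proposition}[\cite{Karp72}; see also~\cite{GJ79}]\label{prop:3dm}
\TDM is \npc.
\end{proposition}

ETH~\cite{IPZ01} asserts that, for some $\delta>0$, no deterministic algorithm solves \textsc{3-SAT} on $N$ variables in time $\OO(2^{\delta N})$. The next fact is used only for Theorem~\ref{thm:eth}.

\begin{proposition}[{\cite[Theorem~4]{Kus20}}]\label{prop:eth}
Assuming ETH, no deterministic algorithm solves \TDM on $r$ triples in time $2^{o(r)}$.
\end{proposition}

\noindent{\bf Notations and basic terminology.} We write a path of voters as a word, listing from left to right the candidates they approve. Districts are then intervals of the word, and we mark the boundaries between them by vertical bars. A \emph{singleton} is a district with one voter. Since weights are positive, a candidate can win a district only if one of its voters lies in it.

\section{NP-Completeness}\label{sec:npc}

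\GM belongs to \textsf{NP}, since a proposed partition can be checked in polynomial time. To prove Theorem~\ref{thm:main}, we reduce from \TDM.

\smallskip
\noindent{\bf Main idea behind the reduction:} The number of districts is so large that every rival has to win one, while $p$ has so few voters that no rival may win two. Each triple $(x,y,z)$ gets its own block of the path, and $y$ or $z$ can win a district in that block only if $x$ does too. As $x$ wins just once, it selects one triple, and the selected triples must cover $Y$ and $Z$. Figure~\ref{fig:example} shows an example.

\smallskip
\noindent{\bf Construction.} Let $\I=(X,Y,Z,T)$ be an instance of \TDM, with triples $\tau_i=(x_i,y_i,z_i)$ for $i\in\{1,\ldots,r\}$. Different triples may share elements. We build the following instance $\J=(H,\C,a,w,p,k)$ of \GM, which clearly takes polynomial time.

\paragraph{Candidate set.} The candidates are the $3q$ elements and the new candidates $p,s_1,\ldots,s_r,t_1,\ldots,t_r$.

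\paragraph{The graph $H$ and the approval function.} The path $H$ has $6r+2$ voters and is given by the word
\[
p\,p\;B_1\,B_2\cdots B_r,\qquad\text{where}\qquad B_i=s_i\,x_i\,y_i\,z_i\,t_i\,t_i .
\]
We call $B_i$ the \emph{block} of $\tau_i$.

\paragraph{Weight function.} Every voter has weight $1$.

\paragraph{Number of districts.} We set $k=|\C|+1=3q+2r+2$.

\begin{figure}[t]
\[
p\mid p\mid
\underbrace{s_1\mid 1\mid 3\mid 5\mid t_1\,t_1}_{B_1}\mid
\underbrace{s_2\mid 1\;4\;5\;t_2\,t_2}_{B_2}\mid
\underbrace{s_3\mid 2\mid 4\mid 6\mid t_3\,t_3}_{B_3}
\]
\caption{The path for $X=\{1,2\}$, $Y=\{3,4\}$, $Z=\{5,6\}$ and the triples $(1,3,5)$, $(1,4,5)$, $(2,4,6)$. The $k=14$ districts shown come from the perfect matching formed by the first and third triples.}
\label{fig:example}
\end{figure}

\medskip
\noindent{\bf Correctness.} The next lemma and Proposition~\ref{prop:3dm} together give Theorem~\ref{thm:main}.

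\begin{lemma}\label{lem:equiv}
$\I$ is a \yes-instance of \TDM if and only if $\J$ is a \yes-instance of \GM.
\end{lemma}

\begin{proof}
($\Rightarrow$) Let $M$ be a perfect matching. Make each voter of $p$ a singleton, and cut $B_i$ as
\[
s_i\mid x_i\mid y_i\mid z_i\mid t_i\,t_i\quad\text{if }\tau_i\in M,
\qquad\qquad
s_i\mid x_i\,y_i\,z_i\,t_i\,t_i\quad\text{if }\tau_i\notin M .
\]
In both cases $t_i$ alone wins the last district of $B_i$. All remaining districts are singletons, so there are no ties. Candidate $p$ wins two districts, each $s_i$ and each $t_i$ wins one, and each element wins one because it lies in exactly one triple of $M$. Hence there are $|\C|+1=k$ districts, and they form a solution.

\smallskip
($\Leftarrow$) Fix a solution to $\J$.

\begin{claim}\label{clm:count}
No district is tied, and every rival wins exactly one district.
\end{claim}

\begin{proof}
As $p$ has two voters, it wins at most two districts. Each of the $|\C|-1$ rivals therefore wins at most one. So there are at most $2+(|\C|-1)=k$ pairs consisting of a district and one of its winners. Each of the $k$ districts is in at least one such pair, so all these bounds hold with equality.
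\end{proof}

Since weights are $1$ and there are no ties, a district won with score $1$ is a singleton. Candidate $s_i$ has only one voter and wins a district, so this voter is a singleton. Consequently, every other district lies inside $p\,p$ or inside one of the intervals $x_i\,y_i\,z_i\,t_i\,t_i$. An element has at most one voter in such an interval. Thus the one district that an element wins is also a singleton.

Let $M$ be the set of triples $\tau_i$ such that the voter of $x_i$ in $B_i$ is a singleton. Each element of $X$ wins exactly one district, which is a singleton, so it lies in exactly one triple of $M$. Hence $M$ has $q$ triples and covers $X$.

Now let $u\in Y\cup Z$. The singleton won by $u$ lies in some block $B_i$, where $u\in\{y_i,z_i\}$. The district containing the voter of $x_i$ in $B_i$ lies strictly between the singletons $s_i$ and $u$, so it is either $x_i$ or $x_i\,y_i$. The latter would be tied. Hence it is $x_i$, which means that $\tau_i\in M$. So $M$ covers $u$ too, and $M$ is a perfect matching.
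\end{proof}

\TDM stays \npc when no element lies in more than three triples~\cite[problem SP1]{GJ79}. Starting from such instances, the same proof gives Theorem~\ref{thm:main} with the further restriction that every candidate has at most three voters.

\section{Lower Bounds for Paths}\label{sec:eth}

For Theorem~\ref{thm:eth} we first adapt the reduction to tie-breaking. Let $\J'$ be the instance obtained from $\J$ by giving weight $2$ to both voters of $p$, and weights $1,4,3,2,5,5$, in this order, to the voters of each block $s_i\,x_i\,y_i\,z_i\,t_i\,t_i$.

\begin{lemma}\label{lem:ties}
Under any tie-breaking rule, $\I$ is a \yes-instance of \TDM if and only if $\J'$ has a solution.
\end{lemma}

\begin{proof}
($\Rightarrow$) With the new weights, the partition built in Lemma~\ref{lem:equiv} still has no ties and has the same winners.

($\Leftarrow$) Fix a solution. The count in Claim~\ref{clm:count} applies unchanged, so every rival wins exactly one district. The only voter of $s_i$ is lighter than all its neighbors, so the district won by $s_i$ is a singleton. Hence every district lies inside $p\,p$ or inside a block.

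Let $M$ be the set of triples $\tau_i$ such that $x_i$ wins a district inside $B_i$. Each element of $X$ lies in exactly one triple of $M$, so $M$ has $q$ triples and covers $X$. An element $u\in Y\cup Z$ wins a district inside some block $B_i$, where $u\in\{y_i,z_i\}$. This district does not contain the voter of $x_i$, who is heavier than the voter of $u$. The district that does contain the voter of $x_i$ is therefore $x_i$ or $x_i\,y_i$, and $x_i$ has the strictly largest score in both. So $\tau_i\in M$, and $M$ is a perfect matching.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Both $\J$ and $\J'$ have $n=6r+2$ voters, and $|\C|<k\leq 5r+2$ because $q\leq r$. By Lemmas~\ref{lem:equiv} and~\ref{lem:ties}, an algorithm with either of the stated running times would solve \TDM in time $2^{o(r)}$. This contradicts Proposition~\ref{prop:eth}.
\end{proof}

\section{In Conclusion}\label{sec:conclusion}

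We have reproved that \GM is \npc on paths with unit weights, using six voters for each triple of a \TDM instance and one counting argument. The reduction leaves the following questions untouched:
\begin{enumerate*}[label=(\roman*)]
\item Does \GM remain \npc on paths if every candidate has at most two voters?
\item How small can $c$ be in a running time of $c^k n^{\OO(1)}$ on paths with a tie-breaking rule?
\item Is the problem on paths fixed-parameter tractable in the number of candidates, as Gupta et al.~\cite{GJPRS21} ask for their generalization?
\end{enumerate*}

\end{document}
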